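# Limits of Queueing Matching Bandits: Instability of Optimistic Utilities and the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the queueing matching bandit of Kim and Oh (2024), in which $N$ queues are assigned to $K$ servers with unknown multinomial logit (MNL) preferences. Their algorithm UCB-QMB runs MaxWeight on upper confidence bounds for the utilities, and is claimed to be stable with sublinear regret. We give an instance with four queues and two servers, satisfying all of their assumptions, on which every policy of this kind with optimistic and consistent indices has linear backlog and quadratic regret. UCB-QMB fails for every value of its confidence parameter, and its failure probability tends to one as that parameter grows. A bonus on whole assortments restores stability and gives regret $\tilde O(d\min\{N,K\}\sqrt{KT}/\epsilon)$ for large $T$, where $d$ is the feature dimension and $\epsilon$ is the traffic slackness. Finally, every policy has worst-case regret $\Omega(K^{3/2}\sqrt T/\epsilon)$. For $N=K$ and fixed $d\ge2$, this determines the minimax regret in heavy traffic up to logarithmic factors.

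## 1 Introduction

On ride-hailing and labor platforms, a server may be shown several jobs and accept at most one. Kim and Oh [8] model this by a queueing system with unknown MNL preferences. They propose two algorithms, UCB-QMB and TS-QMB, which insert optimistic utilities into the MaxWeight rule [14]. For both, they state a long-run queue length of $O(\min\{N,K\}/\epsilon)$ and a regret of $\tilde O(\min\{\sqrt T Q_{\max},T^{3/4}\})$, where $Q_{\max}$ is the expected maximum queue length. They leave open lower bounds and the dependence on the MNL curvature constant $\kappa$.

Their model differs from the usual MNL bandit in one respect that turns out to be decisive: every nonempty queue must be assigned. A long queue may therefore have to share its server with a short one, and the best companion is the one that the server likes *least*. An upper confidence bound makes an untried companion look attractive to the server, so the scheduler avoids it. We show that this avoidance can last forever, because it keeps the long queue growing.

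**Summary of Our Contributions**

- On one fixed instance, every MaxWeight policy with optimistic and consistent utility indices has average queue length $\Omega(T)$ and regret $\Omega(T^2)$ (Theorem 1). Better estimators or tighter confidence intervals therefore cannot repair the approach.
- UCB-QMB is unstable on this instance for every confidence parameter $C_1>0$, with probability tending to one as $C_1\to\infty$ (Theorem 2). This disproves Theorems 1 and 2 of [8]. The peak backlog of TS-QMB is exponential in its number of samples (Theorem 3).
- An algorithm with an assortment-level bonus is stable and has $\sqrt T$ regret. Its bounds involve neither $\kappa$ nor $Q_{\max}$ (Theorem 4).
- Every policy has worst-case regret $\Omega(K^{3/2}\sqrt T/\epsilon)$ (Theorem 5). This matches Theorem 4 in $K$, $T$ and $\epsilon$ simultaneously, up to logarithms.

## 2 Related Work

**Bandits for Queues.** Yang, Srikant and Ying [15] show that MaxWeight with empirical means can be unstable, and obtain stability by using confidence bounds. In our example, the confidence bounds cause the instability. Bramson, D'Auria and Walton [4] show that MaxWeight can be unstable in multihop networks with known rates, whereas it is stable on our instance when the rates are known.

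Freund, Lykouris and Weng [6] prove an $\Omega(K/\epsilon)$ lower bound on the transient excess queue length. Bae and Lee [3] prove an $\Omega(T^{-1/2})$ lower bound on queue length regret in a contextual model. These results concern different quantities from the queue-weighted regret of [8], for which we know of no published lower bound.

**Matching Bandits.** In later work, Kim and Oh [9] study MNL matching with fixed rewards, where agents may be left unassigned. They place confidence terms on rewards, because lower bounds on utilities do not give lower bounds on rewards.

**MNL Bandits.** Agrawal et al. [1] prove that upper bounds on utilities give an upper bound on the optimal revenue, assuming that subsets of feasible assortments are feasible. That assumption fails in [8]. Liang, Mao and Wang [11] discuss obstacles to extending UCB when inventories are present. The estimator and sampling scheme in [8] come from Oh and Iyengar [12, 13]. Assortment-level bonuses appear in Chen, Wang and Zhou [5], and leading terms free of $\kappa$ appear in Lee and Oh [10]. Zhang and Combes [16] show that Thompson sampling can take exponential time to explore in combinatorial semi-bandits.

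## 3 Problem Statement

We use the model of [8]. Agent (queue) $n\in[N]$ has a known feature $x_n\in\mathbb R^d$, and server $k\in[K]$ has an unknown parameter $\theta_k$. Write $u_{n,k}=x_n^\top\theta_k$ and $m=\min\{N,K\}$.

In round $t$, the policy partitions the nonempty queues into assortments $S_{1,t},\dots,S_{K,t}$ of size at most $L$, where $N\le KL$. The servers choose independently. Offered $S$, server $k$ serves $n\in S$ with probability
$$\mu(n|S,\theta_k)=\frac{e^{u_{n,k}}}{1+\sum_{i\in S}e^{u_{i,k}}}.$$
Otherwise it picks the null agent $0$, for which we put $x_0=0$.

The arrivals $A_n(t)$ are independent Bernoulli($\lambda_n$) variables. With service indicators $D_n(t)$, the queues satisfy $Q(1)=0$ and $Q(t+1)=Q(t)+A(t)-D(t)$. Let $\mathcal F_t$ be the history up to and including the assignment of round $t$, and let $\mu_n(t)=\mathbb E[D_n(t)|\mathcal F_t]$.

**Objective Function.** Let
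$$r_t=\max_{(S_k)}\sum_k\sum_{n\in S_k}Q_n(t)\mu(n|S_k,\theta_k)-\sum_nQ_n(t)\mu_n(t),$$
where the maximum is over feasible partitions. The average queue length and the regret are
$$\mathcal Q(T)=\frac1T\sum_{t\le T}\mathbb E\|Q(t)\|_1,\qquad \mathcal R(T)=\sum_{t\le T}\mathbb E r_t.$$
A policy is *stable* if $\mathcal Q(T)$ is bounded.

**Assumption 1.** All $x_n$ and $\theta_k$ lie in the Euclidean unit ball $\Theta$.

**Assumption 2.** $\mu(n|S,\theta)\mu(0|S,\theta)\ge\kappa>0$ for all $S$, $n\in S$ and $\theta\in\Theta$.

**Assumption 3.** For some $\epsilon\in(0,1)$, a feasible partition $(S_k)$ of $[N]$ has $\mu(n|S_k,\theta_k)\ge\lambda_n+\epsilon$ for all $k$ and $n\in S_k$.

Deleting the empty queues from this partition only raises the remaining service rates. Hence every policy satisfies
$$\sum_nQ_n(t)(\lambda_n-\mu_n(t))\le-\epsilon\|Q(t)\|_1+r_t.\tag{1}$$
Since $\mathbb E\|A(t)-D(t)\|_2^2\le2m$, summing the increments of $\|Q(t)\|_2^2$ gives
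$$\mathbb E\|Q(T+1)\|_2^2+2\epsilon T\mathcal Q(T)\le 2mT+2\mathcal R(T).\tag{2}$$

As in [8], let $V_{k,t}=I+\frac\kappa2\sum_{s<t}\sum_{n\in S_{k,s}}x_nx_n^\top$. The letter $C$ denotes absolute constants that may change from line to line.

## 4 Preliminary Study: A Four-Queue Instance

The instance $\mathcal I$ has $N=4$, $K=L=d=2$ and $\epsilon=1/2000$. Its features and parameters are
$$x_1=(1,0),\quad x_2=x_3=(\epsilon,0),\quad x_4=(0,1),$$
$$\theta_1=(0,\log\tfrac34),\qquad\theta_2=(\log\tfrac25,\log\tfrac34).$$
The table gives the resulting weights and defines the arrival rates.

| Agent $n$ | 1 | 2 and 3 | 4 |
|---|---|---|---|
| $e^{u_{n,1}}$ | $1$ | $1$ | $3/4$ |
| $e^{u_{n,2}}$ | $2/5$ | $(2/5)^\epsilon$ | $3/4$ |
| $\lambda_n$ | $4/11-2\epsilon$ | $1/3-2\epsilon$ | $3/11-2\epsilon$ |

We also use a comparison instance $\mathcal I'$, which differs only in that $\theta_1=(0,\epsilon)$. Call round $t$ *paired* if $S_{1,t}=\{1,4\}$, and define the workload
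$$W=18Q_1+9Q_2+9Q_3+10Q_4.$$

**Proposition 1.** *The instance $\mathcal I$ satisfies Assumptions 1–3. On both $\mathcal I$ and $\mathcal I'$, every policy satisfies the following.*

*(a) If queue $n\in\{2,3,4\}$ is nonempty, then $\mu_n(t)\ge\lambda_n+\epsilon$.*

*(b) $\mathbb E[W(t+1)-W(t)|\mathcal F_t]\ge\frac15-\frac13\mathbf 1\{t\text{ is paired}\}$.*

*(c) Each $V_{k,t}$ is diagonal, and $(V_{k,t})_{11}\ge\frac{\kappa\epsilon^2}2\,\#\{s\le t-2:A_1(s)=A_2(s)=A_3(s)=1\}$.*

*Proof.* See Appendix A.2. ∎

Thus queues 2–4 stay short whatever the policy does, and the utilities of agents 1–3 are learned automatically. Queue 1 grows unless a constant fraction of the rounds are paired.

## 5 Algorithms and Analyses

### 5.1 UCB-based Algorithms

An *index policy* computes real numbers $h_{n,k,t}$ from the history, possibly at random. It then chooses a feasible partition maximizing
$$\sum_k\sum_{n\in S_k}Q_n(t)\frac{e^{h_{n,k,t}}}{1+\sum_{i\in S_k}e^{h_{i,k,t}}},\tag{3}$$
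with ties broken arbitrarily.

**Definition 1.** An index policy is *optimistic and consistent* if, for all parameters in $\Theta$ and all $n,k$, the following hold almost surely:

- $\liminf_t h_{n,k,t}\ge u_{n,k}$;
- $h_{n,k,t}\to u_{n,k}$ whenever $\|x_n\|^2_{V_{k,t}^{-1}}=O(1/t)$.

These are statistical requirements on the indices, imposed whether or not Assumption 3 holds. The estimator and the form of the bonus are unrestricted.

UCB-QMB uses
$$h_{n,k,t}=x_n^\top\hat\theta_{k,t}+\beta_t\|x_n\|_{V_{k,t}^{-1}},\qquad \beta_t=C_1\sqrt{1+\tfrac d\kappa\log(1+tLK/d)}.$$
Here $\hat\theta_{k,t+1}$ is the projection of $\hat\theta_{k,t}-V_{k,t+1}^{-1}g_{k,t}$ onto $\Theta$ in the $V_{k,t+1}$-norm, and $g_{k,t}=\sum_{n\in S_{k,t}}(\mu(n|S_{k,t},\hat\theta_{k,t})-D_n(t))x_n$.

#### 5.1.1 Stability and Regret Analysis of Optimistic Indices

Let $\mathcal U$ be the event $\{\liminf_t Q_1(t)/t\ge1/90\}$.

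**Theorem 1.** *On $\mathcal I$, every optimistic and consistent index policy has $\mathbb P(\mathcal U)>0$. Consequently,*
$$\mathcal Q(T)=\Omega(T)\qquad\text{and}\qquad\mathcal R(T)=\Omega(T^2).$$

*Proof sketch.* On $\mathcal I'$, server 1 slightly prefers agent 4 to agents 2 and 3. Once queue 1 is long, an optimistic policy keeps agent 4 away from that server, and queue 1 keeps growing. The policy then has only finitely many observations that distinguish $\mathcal I'$ from $\mathcal I$. So it behaves in the same way on $\mathcal I$ with positive probability. Appendix A.4 has the full proof. ∎

#### 5.1.2 Stability and Regret Analysis of UCB-QMB

For UCB-QMB with wide confidence intervals, failure is the typical outcome.

**Theorem 2.** *Run UCB-QMB on $\mathcal I$ with any $\kappa$ that satisfies Assumption 2.*

*(i) For every $C_1>0$, we have $\mathbb P(\mathcal U)>0$, $\mathcal Q(T)=\Omega(T)$ and $\mathcal R(T)=\Omega(T^2)$.*

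*(ii) $\mathbb P(\mathcal U)\to1$ as $C_1\to\infty$.*

*Proof.* See Appendix A.5. ∎

Since $Q_{\max}\le T$, both terms of the regret bound in [8] fail. The invalid step, in Appendix A.4 of [8], asserts that raising all utilities raises each choice probability. In fact, raising the utility of one agent lowers the choice probability of its companions.

### 5.2 Thompson Sampling-based Algorithm

TS-QMB is the index policy with $h_{n,k,t}=\max_{i\le M}x_n^\top\tilde\theta^{(i)}_{k,t}$, where the $M$ samples are drawn independently from $\mathcal N(\hat\theta_{k,t},\beta_t^2V_{k,t}^{-1})$. To try agent 4 as a companion of a long queue, it needs all $M$ samples to be low.

**Theorem 3.** *Fix $C_1>0$ and $\kappa$. On $\mathcal I$, TS-QMB satisfies $\sup_T\mathcal Q(T)\ge2^{(1-o(1))M}$ as $M\to\infty$.*

*Proof.* See Appendix A.6. ∎

### 5.3 Assortment-Bonus Algorithm

Following [5], we attach the bonus to a whole assortment. Let $\Sigma(S)$ be the covariance matrix of $x_i$ for $i$ uniform on $S\cup\{0\}$. For a sufficiently large absolute constant $C_2$, define
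$$U_{k,t}=I+\sum_{s<t}\Sigma(S_{k,s}),\qquad c_{k,t}(S)=\sqrt{C_2\,d\log(2Kt)\operatorname{tr}\big(U_{k,t}^{-1}\Sigma(S)\big)}.$$

> **Algorithm 1.** In each round $t$:
> 1. For each $k$, compute a maximum likelihood estimate $\bar\theta_{k,t}$ over $\Theta$.
> 2. Offer a feasible partition maximizing the following sum, in which empty assortments contribute zero:
> $$\sum_k\Big(\sum_{n\in S_k}Q_n(t)\mu(n|S_k,\bar\theta_{k,t})+c_{k,t}(S_k)\max_{n\in S_k}Q_n(t)\Big).$$

The algorithm does not need $T$, $\epsilon$, $\kappa$ or the arrival rates.

**Theorem 4.** *Let $\iota=\log(2KT)$. Under Assumptions 1 and 3, Algorithm 1 satisfies*
$$\mathcal R(T)=O\Big(\frac{\iota^2dm\sqrt{KT}}\epsilon+\frac{\iota^4d^4K^2}{\epsilon^2}\Big),\qquad \mathcal Q(T)=O\Big(\frac m\epsilon+\frac{\iota^4d^4K^2}{\epsilon^3T}\Big).$$

*Proof.* See Appendix A.7. ∎

So the long-run queue length stated in [8] is attainable. The transient term has $\epsilon^{-3}$ in place of their $\kappa^{-4}\epsilon^{-6}$, and the regret needs no $T^{3/4}$ term.

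### 5.4 Regret Lower Bound for Arbitrary Algorithms

**Theorem 5.** *Let $K\ge8$ be even, $0<\epsilon\le1/(500K)$ and $T\ge K/\epsilon^2$. For every policy, there is an instance with $N=K$, $L=1$ and $d=2$ that satisfies Assumptions 1–3 and has*
$$\mathcal R(T)\ge10^{-6}\,\frac{K^{3/2}\sqrt T}{\epsilon}.$$
*This holds even if the policy knows $T$ and the arrival rates.*

In this range, $K^2/\epsilon^2\le K^{3/2}\sqrt T/\epsilon$. Theorems 4 and 5 therefore show that the minimax regret over instances with $N=K$ and fixed $d\ge2$ is $\tilde\Theta(K^{3/2}\sqrt T/\epsilon)$.

*Proof sketch.* A standard bandit problem faced by a queue of length $1/\epsilon$ would give only $\sqrt{KT}/\epsilon$. We gain a factor $K$ by making the learning queue almost indifferent between fast and slow servers, while its competitors strongly prefer fast ones. MaxWeight lets it keep a fast server only when it is about $K$ times longer than they are. A policy must therefore either incur regret by leaving that queue short, or pay about $K/\epsilon$ per unit of learning error. Appendix A.8 has the full proof. ∎

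## 6 Conclusion

When every waiting agent must be assigned, optimism about utilities can prevent exploration and destabilize the system. Optimism about the weight of an assortment avoids this. For $N=K$ and fixed dimension, its worst-case regret in heavy traffic can be improved by at most logarithmic factors.

## A Appendix

### A.1 Limitations & Discussion

Theorems 1–3 rely on $L\ge2$ and on the rule of [8] that every nonempty queue is assigned. Their constants are not optimized, and the proof of Theorem 2(ii) needs $C_1$ to be very large.

Theorem 3 does not disprove the guarantees stated for TS-QMB, because [8] prescribes $M=17$ when $KL=4$. The published proofs of those guarantees use the same invalid monotonicity, and we leave their truth open.

We also leave open the optimal dependence on $d$ and the minimax rate for $N\ne K$. Algorithm 1 assumes exact combinatorial maximization, as do the main algorithms of [8].

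### A.2 Proof of Proposition 1

Assumption 1 holds because $\log^2\frac25+\log^2\frac34<0.93$. Assumption 2 holds by compactness.

Round the weights $(2/5)^\epsilon$ and $e^\epsilon$ to $1$. This changes each utility by at most $\epsilon$, and hence each choice probability by at most $\epsilon$. After rounding, the partition $(\{1,4\},\{2,3\})$ has service rates $(\frac4{11},\frac13,\frac13,\frac3{11})$, which proves Assumption 3.

(a) All rounded weights are at most $1$. In any assortment, agents 2 and 3 therefore have rounded rate at least $1/3$, and agent 4 at least $3/11$.

(b) Arrivals add $15+\frac3{11}-92\epsilon$ to $W$ in expectation. The table gives the rounded expected amount removed by a server, with $j\in\{2,3\}$.

| Assortment | $\{1\}$ | $\{1,j\}$ | $\{1,4\}$ | $\{j\}$ | $\{4\}$ | $\{2,3\}$ | $\{j,4\}$ |
|---|---|---|---|---|---|---|---|
| Server 1 in $\mathcal I$ | 9 | 9 | 102/11 | 9/2 | 30/7 | 6 | 6 |
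| Server 1 in $\mathcal I'$ | 9 | 9 | 28/3 | 9/2 | 5 | 6 | 19/3 |
| Server 2 | 36/7 | 27/4 | 294/43 | 9/2 | 30/7 | 6 | 6 |

If $1\notin S_{1,t}$, each server removes at most $7$. Otherwise the total is at most $15+\frac13\mathbf 1\{t\text{ is paired}\}$. The rounding error is at most $46\epsilon$, and $\frac3{11}-138\epsilon>\frac15$.

(c) Every feature lies on a coordinate axis, so $V_{k,t}$ is diagonal. If queues 1–3 all receive a job in round $s$, they are all nonempty in round $s+1$. Since $L=2$, each server is then offered at least one of them. ∎

### A.3 Lemmas for the Four-Queue Instance

Let $Y=Q_2+Q_3+Q_4$. Among the rounds before $t$, let $J(t)$ count the paired ones, and let $N_{n,k}(t)$ count those in which agent $n$ is assigned to server $k$.

Write $\mathbb P$ and $\mathbb P'$ for the laws on $\mathcal I$ and $\mathcal I'$. Let $\mathbb P_s$ be $\mathbb P$ conditioned on queue 4 receiving no job before round $s$. The conditioning event has probability at least $2^{-s}$.

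By Proposition 1(a) and Hoeffding's lemma, for $n\ge2$,
$$\mathbb E[e^{\epsilon Q_n(t+1)}|\mathcal F_t]\le e^{-\epsilon^2/2}e^{\epsilon Q_n(t)}+2.$$
Iterating as in [7] gives, for every stopping time $\tau$ and every $j\ge0$,
$$\mathbb E[e^{\epsilon Q_n(\tau+j)}|\mathcal F_\tau]\le e^{\epsilon Q_n(\tau)}+C.\tag{4}$$
By Proposition 1(b), there is a martingale $Z$ with $Z_1=0$ and increments bounded by $92$ such that, for $u\le t$,
$$W(t)-W(u)\ge\frac{t-u}5-\frac{J(t)-J(u)}3+Z_t-Z_u.\tag{5}$$
Under $\mathbb P_s$, (4) still holds, and (5) holds for $u\ge s$. Almost surely, $Y(t)=o(t)$ and $Z_t=o(t)$. Hence, up to a null set,
$$J(t)=o(t)\quad\text{implies}\quad\mathcal U.\tag{6}$$

For a constant $\Gamma$, call round $t$ *dominant* if $Q_1(t)>\Gamma Y(t)$. We use three conditions on the indices of a round, with $t$ suppressed.

- **(A)** $|h_{n,1}|\le10$ for $n\le3$, and $h_{4,1}\ge\max\{h_{2,1},h_{3,1}\}+\epsilon/2$.
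- **(B)** $h_{1,1}\ge\max\{0,h_{2,1},h_{3,1}\}-0.01$, and $h_{1,2}\le\min\{0,h_{2,2},h_{3,2}\}-0.05$.
- **(C)** $|h_{n,k}-u_{n,k}|\le\epsilon/4$ for $n\le3$ and $k\le2$, and $h_{4,1}\ge3\epsilon/4$.

Condition (C) implies both (A) and (B).

**Lemma 1.** *There is an absolute constant $\Gamma$ such that, in every dominant round of an index policy:*

- *under (A), the round is not paired;*
- *under (B), $4\in S_1$ only if the round is paired.*

*In particular, (C) implies $4\notin S_1$.*

*Proof.* Call the coefficient of $Q_1$ in (3) the *share* of agent 1. The other terms of (3) sum to a number in $[0,Y]$. So in a dominant round, no feasible partition can improve the chosen share by $1/\Gamma$ or more.

Suppose (A) holds and $S_1=\{1,4\}$. Exchange agent 4 with a member of $S_2$, or move it to server 2 if $S_2$ is empty. With $a=h_{1,1}$ and $b=h_{j,1}$ for some $j\in\{2,3\}$, the share increases by at least
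$$\frac{e^a}{1+e^a+e^b}-\frac{e^a}{1+e^a+e^{b+\epsilon/2}}.$$
This has a positive minimum on $[-10,10]^2$.

Suppose (B) holds, $4\in S_1$, and the round is not paired. Then $1\in S_2$. Exchange the two assortments. With $i=|S_2|\in\{1,2\}$, the share rises from at most $1/(1+ie^{0.05})$ to at least $1/(1+ie^{0.01})$.

Taking $1/\Gamma$ smaller than all these gains rules out both cases. ∎

Fix this $\Gamma$. Call $\tau$ an *escape time* of a trajectory if, for every $t\ge\tau$, round $t$ is dominant whenever none of the rounds $\tau,\dots,t-1$ is paired. Lemma 1 and induction give the following for an escape time $\tau$:
$$\text{if (A) holds throughout }[\tau,t],\text{ then all these rounds are dominant and unpaired.}\tag{7}$$

**Lemma 2.** *For every $\delta>0$ there is an integer $\ell=\ell(\delta)$ with the following property. For every policy and every $s$, the interval $[s,s+\ell]$ contains an escape time with probability at least $1-\delta$ under each of $\mathbb P$, $\mathbb P'$ and $\mathbb P_s$.*

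*Proof.* By (4), there is a $y$ such that $Y(t)>y$ has probability at most $\delta/8$ for every $t$.

Consider a stopping time $\tau\ge s$ with $Y(\tau)\le y$ and $Q_1(\tau)\ge H$, where $H$ is a large integer. By (4), Azuma's inequality and a union bound, with conditional probability at least $1-\delta/2$,
$$Y(\tau+j)\le\sqrt{H+j}\quad\text{and}\quad Z_{\tau+j}-Z_\tau\ge-H-j/10\qquad\text{for all }j\ge0.$$
If also no round in $[\tau,\tau+j)$ is paired, then (5) gives, for $H$ large enough,
$$18Q_1(\tau+j)\ge17H+j/10-10\sqrt{H+j}>18\Gamma\sqrt{H+j}.$$
So $\tau$ is an escape time. The choice of $H$ depends only on $\delta$.

To find such a $\tau$, take $2a$ consecutive blocks of $H$ rounds, starting at $s$. Call a block *open* if $Y\le y$ at its start. By Markov's inequality, at least $a$ blocks are open except with probability $\delta/4$.

In any round, consider the event that queue 1 receives a job and is not served, while no other queue receives a job. Its conditional probability is at least $\lambda_1\cdot\frac12\cdot(\frac23)^3>\frac1{20}$. Let $\tau$ be the end of the first open block in which this event occurs in every round. Then $Q_1(\tau)\ge H$ and $Y(\tau)\le y$.

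The probability that $a$ open blocks occur and all fail is at most $(1-20^{-H})^a$. Choose $a$ so that this is at most $\delta/4$, and set $\ell=2aH$. ∎

The next lemma is a version of the online Newton bound in [13, 8].

**Lemma 3.** *Let $C_\delta^2=4+\log(2/\delta)$. Under $\mathbb P$ or $\mathbb P_s$, with probability at least $1-\delta$,*
$$\|\hat\theta_{k,t}-\theta_k\|_{V_{k,t}}\le(C_\delta/C_1)\beta_t\qquad\text{for all }k,t.$$

*Proof.* Fix $k$ and drop it from the notation. Put $\xi_t=\hat\theta_t-\theta$ and $q_t=\sum_{n\in S_t}(x_n^\top\xi_t)^2$. Since projection is nonexpansive,
$$\|\xi_{t+1}\|^2_{V_{t+1}}\le\|\xi_t\|^2_{V_t}+\big(\tfrac\kappa2q_t-2g_t^\top\xi_t\big)+\|g_t\|^2_{V_{t+1}^{-1}}.$$

Under any parameter in $\Theta$, the variance of $x_i^\top\xi_t$ for the chosen agent $i$ is at least $\sum_n\mu(n)\mu(0)(x_n^\top\xi_t)^2\ge\kappa q_t$. Integrating along the segment from $\theta$ to $\hat\theta_t$ gives $\mathbb E[g_t^\top\xi_t|\mathcal F_t]\ge\kappa q_t$.

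Given $\mathcal F_t$, the variable $2g_t^\top\xi_t$ has range at most $2\sqrt{2q_t}$. Hoeffding's lemma therefore gives $\mathbb E[\exp(\kappa(\frac\kappa2q_t-2g_t^\top\xi_t))|\mathcal F_t]\le1$. By Ville's inequality, all partial sums of the middle terms are at most $\kappa^{-1}\log(2/\delta)$, except with probability $\delta/2$.

For the last term,
$$\|g_t\|^2_{V_{t+1}^{-1}}\le2\sum_{n\in S_t}\|x_n\|^2_{V_{t+1}^{-1}}=\frac4\kappa\operatorname{tr}(I-V_{t+1}^{-1}V_t)\le\frac4\kappa\log\frac{\det V_{t+1}}{\det V_t}.$$
Since $\det V_t\le t^2$, we obtain $\|\xi_t\|^2_{V_t}\le4+\kappa^{-1}(8\log t+\log(2/\delta))$. The claim follows from $\beta_t^2=C_1^2(1+\frac2\kappa\log(1+2t))$. ∎

### A.4 Proof of Theorem 1

Work first on $\mathcal I'$. By Proposition 1(c) and the law of large numbers, $\|x_n\|^2_{V_{k,t}^{-1}}=O(1/t)$ for $n\le3$. The indices of these agents therefore converge to their utilities. Optimism gives $\liminf_t h_{4,1,t}\ge\epsilon$. Hence there is an $s$ such that, with probability at least $3/4$, condition (C) holds for all $t\ge s$.

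Let $\ell=\ell(1/4)$, and let $E$ be the event that $4\notin S_{1,t}$ for all $t\ge s+\ell$. Lemmas 1 and 2 and (7) give $\mathbb P'(E)\ge1/2$.

The two instances differ only in rounds with $4\in S_{1,t}$. In such a round, every choice of server 1 has probability at least $1/4$ on $\mathcal I$. Let $E_T$ be the event $E$ restricted to rounds up to $T$. Comparing likelihoods gives
$$\mathbb P(E_T)\ge4^{-(s+\ell)}\,\mathbb P'(E_T).$$
Letting $T\to\infty$ shows that $\mathbb P(E)>0$. On $E$ the count $J$ is bounded, so $\mathbb P(\mathcal U)>0$ by (6).

Fatou's lemma now gives $\mathcal Q(T)=\Omega(T)$, and (2) gives $\mathcal R(T)=\Omega(T^2)$. ∎

### A.5 Proof of Theorem 2

Write $b_{n,k}(t)=\beta_t\|x_n\|_{V_{k,t}^{-1}}$. Note that $h_{2,k}=h_{3,k}=\epsilon h_{1,k}$.

**Part (i).** Let $\ell=\ell(1/10)$, and work under $\mathbb P_s$ with $s$ large. By Proposition 1(c) and Lemma 3, with probability at least $4/5$, the estimation errors and bonuses of agents 1–3 are $O(\sqrt{\log t/t})$ for all $t\ge s$. The implied constant does not depend on $s$. So the first requirement of (C) holds from round $s$ on. With probability at least $9/10$, there is also an escape time $\tau\in[s,s+\ell]$.

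Queue 4 is empty before round $s$, so $N_{4,1}(\tau)\le\ell$. As long as $t\ge s$ and $N_{4,1}(t)\le\ell$,
$$h_{4,1,t}\ge-1+\beta_s/\sqrt{1+\ell}\ge1,$$
because $\beta_s\to\infty$. By induction and Lemma 1, every round $t\ge\tau$ is dominant, satisfies (C), and has $4\notin S_{1,t}$.

Thus $\mathbb P(\mathcal U)\ge0.7\cdot2^{-s}$. The bounds on $\mathcal Q$ and $\mathcal R$ follow as in Appendix A.4.

**Part (ii).** Fix $\delta>0$, and put $\ell=\ell(\delta)$ and $\nu_t=2\beta_t^2/\kappa$. Let $t_1$ be the largest integer with $t_1\le\nu_{t_1}$. Since $\nu_t$ increases and $\nu_t/t$ decreases, we have $t\le\nu_t$ for $t\le t_1$ and $\nu_t\le2t$ for $t\ge t_1$. Also $t_1\to\infty$ as $C_1\to\infty$.

For all sufficiently large $C_1$, the following three events hold together with probability at least $1-9\delta$.

1. $0.9\,b_{n,k}(t)\le h_{n,k,t}-u_{n,k}\le1.1\,b_{n,k}(t)$ for all $n,k,t$. This follows from Lemma 3.
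2. For each $i=1,\dots,7$, there is an escape time in $[s_i,s_i+\ell]$, where $s_i=\lceil it_1/10\rceil$. This follows from Lemma 2.
3. $Y(t)\le\sqrt t$ and $|Z_t|\le t^{2/3}$ for all $t\ge t_1$. This follows from (4) and Azuma's inequality.

We work on these events. For $C_1\ge10$,
$$b_{1,k}(t)^2\le\frac{\nu_t}{N_{1,k}(t)},\qquad b_{4,1}(t)^2=\frac{\nu_t}{N_{4,1}(t)+2/\kappa},\qquad\frac2\kappa\le\frac{\nu_t}{100}.$$
We also have $h_{1,1}\ge0$, together with the numerical bounds
$$1.1\sqrt{50}<8,\qquad\log\tfrac34+\tfrac{0.9}{\sqrt{4.01}}>0.16,\qquad\log\tfrac25+\tfrac{1.1}{\sqrt2}<-0.13.$$
These give two implications:
$$N_{1,1}(t)\ge\nu_t/50\ \text{ and }\ N_{4,1}(t)\le4\nu_t\quad\Longrightarrow\quad\text{(A)},\tag{8}$$
$$N_{1,2}(t)\ge2\nu_t\quad\Longrightarrow\quad\text{(B)}.\tag{9}$$

*Step 1: $J(t_1)\le t_1/2$.* Suppose otherwise, and let $\sigma$ be the first time with $J(\sigma)\ge t_1/10$. Then $\sigma\le0.6t_1+1$, so there is an escape time $\tau\in[\sigma,\sigma+t_1/10+\ell+1]$.

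For $t\in[\sigma,t_1]$, we have $N_{1,1}(t)\ge J(t)\ge\nu_t/20$ and $N_{4,1}(t)\le t\le\nu_t$. So (A) holds by (8). By (7), no round in $[\tau,t_1]$ is paired. Hence $J(t_1)\le t_1/5+\ell+2$, a contradiction for large $t_1$.

*Step 2: for all $t\ge t_1$,*
$$J(t)\le\max\{t_1/2,\ \nu_t/50+1\}\qquad\text{and}\qquad N_{4,1}(t)\le4\nu_t.\tag{10}$$
This holds at $t_1$. Suppose it holds at every $u\in[t_1,t)$. Then $J(u)\le u/2$, and (5) gives
$$18Q_1(u)\ge\frac{u-1}5-\frac u6-u^{2/3}-10\sqrt u>18\Gamma\sqrt u.$$
So all these rounds are dominant. By Lemma 1, agent 4 can be assigned to server 1 in such a round in only two ways.

- The round is paired and (A) fails. By (8), $J(u)\le N_{1,1}(u)<\nu_t/50$. This proves the first bound in (10), and shows that there are at most $\nu_t/50+1$ such rounds.
- Agent 1 is at server 2 and (B) fails. By (9), $N_{1,2}(u)<2\nu_t$. Each such round increases $N_{1,2}$, so there are at most $2\nu_t+1$ of them.

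Therefore $N_{4,1}(t)\le t_1+\nu_t/50+2\nu_t+2\le4\nu_t$, which completes the induction.

By (10), $J(t)=O(\log t)$. Then (6) gives $\mathbb P(\mathcal U)\ge1-9\delta$. ∎

### A.6 Proof of Theorem 3

We can write $h_{n,k,t}=x_n^\top\hat\theta_{k,t}+b_{n,k}(t)G_{n,k,t}$. Here $G_{n,k,t}$ is the maximum of $M$ independent standard normal variables and is independent of the past. Again $h_{2,k}=h_{3,k}=\epsilon h_{1,k}$.

Let $s=\lceil\sqrt M\rceil$ and $\ell=\ell(1/10)$, and work under $\mathbb P_s$. The probability that $|G_{1,k,t}|>t^{1/4}$ for some $k$ and some $t\ge s$ is at most $\sum_{t\ge s}4Me^{-\sqrt t/2}=o(1)$. As in the proof of Theorem 2(i), the first requirement of (C) therefore holds for all $t\ge s$ with probability at least $4/5-o(1)$.

Let $\eta=2\sqrt{1+\ell}/\beta_s$, which tends to $0$. With $\Phi$ the standard normal distribution function, set
$$T=\Big\lfloor\frac1{10\,\Phi(\eta)^M}\Big\rfloor=2^{(1-o(1))M}.$$
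With probability at least $9/10$, we have $G_{4,1,t}\ge\eta$ for all $t\le T$. In that case $h_{4,1,t}\ge1$ whenever $s\le t\le T$ and $N_{4,1}(t)\le\ell$.

The induction in the proof of Theorem 2(i) now shows that, with probability at least $0.6-o(1)$, no round in $[s+\ell,T]$ is paired. By (5) and Azuma's inequality, with probability at least $1/2$ we then have $W(t)\ge T/20$ for all $t\in[T/2,T]$. Removing the conditioning gives
$$\mathcal Q(T)=\Omega(2^{-s}T)=2^{(1-o(1))M}.\qquad∎$$

### A.7 Proof of Theorem 4

**Lemma 4.** *For each $t$, with probability at least $1-t^{-4}$, every $k$ and $S$ satisfy*
$$\sum_{n\in S}\big|\mu(n|S,\bar\theta_{k,t})-\mu(n|S,\theta_k)\big|\le c_{k,t}(S).$$

*Proof.* Fix $\theta\in\Theta$ and put $\xi=\theta-\theta_k$. Let $p$ and $p'$ be the choice distributions on $S\cup\{0\}$ under $\theta$ and $\theta_k$. For any parameter in $\Theta$, all choice probabilities are within a factor $e^2$ of uniform. Moreover, $\log(p_i/p_i')-x_i^\top\xi$ does not depend on $i$. Hence
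$$\sum_i\big(\sqrt{p_i}-\sqrt{p'_i}\big)^2\ge\frac14\sum_i\min\{p_i,p_i'\}\log^2\frac{p_i}{p_i'}\ge\frac{\|\xi\|^2_{\Sigma(S)}}{4e^2}.\tag{11}$$
By Taylor's theorem, $2\,\mathrm{KL}(p,p')$ is the variance of $x_i^\top\xi$ under an intermediate parameter. Pinsker's inequality gives
$$\|p-p'\|_1^2\le e^2\|\xi\|^2_{\Sigma(S)}\le e^2\|\xi\|^2_{U_{k,t}}\operatorname{tr}\big(U_{k,t}^{-1}\Sigma(S)\big).\tag{12}$$

We now use the standard likelihood argument (see [17]). Let $G(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta_k$ on the choices of server $k$ before round $t$, and put
$$F(\theta)=G(\theta)+\frac1{4e^2}\sum_{s<t}\|\theta-\theta_k\|^2_{\Sigma(S_{k,s})}.$$
Since $\sum_i\sqrt{p_ip_i'}=1-\frac12\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$, applying (11) round by round gives $\mathbb E e^{F(\theta)/2}\le1$.

The function $F$ is $3t$-Lipschitz, and $\Theta$ has a $1/t$-net of size at most $(3t)^d$. By a union bound, with probability at least $1-t^{-4}$ we have $\sup_\Theta F\le Cd\log(2Kt)$ for all $k$. Because $G(\bar\theta_{k,t})\ge0$, it follows that $\|\bar\theta_{k,t}-\theta_k\|^2_{U_{k,t}}\le Cd\log(2Kt)$. Now apply (12). ∎

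The rest of the proof normalizes the regret by the size of the queue vector, an idea used in [6]. Let $X_t=\|Q(t)\|_2$ and $w_t=r_t/X_t$, with $0/0=0$. Put $\Lambda=\sum_{t\le T}w_t^2$.

*Bounding $\Lambda$.* On the event of Lemma 4, optimism gives
$$r_t\le2\sum_kc_{k,t}(S_{k,t})\max_{n\in S_{k,t}}Q_n(t).$$
The assortments are disjoint, so $w_t^2\le4\sum_kc_{k,t}(S_{k,t})^2$. Off that event, we still have $w_t^2\le K$. Since $\operatorname{tr}\Sigma(S)\le1$,
$$\sum_{t\le T}\operatorname{tr}\big(U_{k,t}^{-1}\Sigma(S_{k,t})\big)\le2\log\det U_{k,T+1}\le2d\log(1+T).$$
The number of rounds in which the event of Lemma 4 fails has $L^2$-norm at most $\sum_tt^{-2}<2$. Therefore
$$(\mathbb E\Lambda^2)^{1/2}\le C\iota^2d^2K.\tag{13}$$

*Bounding $X_t$.* Let $\zeta_t$ be $\langle Q(t),A(t)-D(t)\rangle/X_t$ minus its conditional mean. Given $\mathcal F_t$, it is a sum of independent terms, one for each arrival and each server, whose squared ranges total at most $2$. Thus $\mathbb E[e^{\epsilon\zeta_t}|\mathcal F_t]\le e^{\epsilon^2/4}$. Also, $\|A(t)-D(t)\|_2^2$ is at most a sum of conditionally independent Bernoulli variables with total mean at most $2m$.

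Put $\rho=4m+5\iota$. By Chernoff bounds, with probability at least $1-2T^{-3}$, all $s\le t\le T$ satisfy
$$\sum_{u=s}^t(\zeta_u-\epsilon/4)\le5\iota/\epsilon,\qquad\|A(t)-D(t)\|_2^2\le\rho.$$

Work on this event. If $X_t<2\rho/\epsilon$, then $X_{t+1}\le3\rho/\epsilon$. Otherwise, (1) and the inequalities $\sqrt{a^2+b}\le a+b/(2a)$ and $w_t\le\epsilon/4+w_t^2/\epsilon$ give
$$X_{t+1}-X_t\le\zeta_t-\epsilon+w_t+\frac\epsilon4\le\Big(\zeta_t-\frac\epsilon4\Big)+\Big(\frac{w_t^2}\epsilon-\frac\epsilon4\Big).$$
Define $P_1=0$ and $P_{t+1}=(P_t+w_t^2/\epsilon-\epsilon/4)^+$. Summing from the last time that $X$ was below $2\rho/\epsilon$ yields $X_t\le4\rho/\epsilon+P_t$.

The sequence $P$ has total input $\Lambda/\epsilon$ and drains at rate $\epsilon/4$. So $P_t\le\Lambda/\epsilon$, and $P_t>0$ in at most $4\Lambda/\epsilon^2$ rounds. By Cauchy–Schwarz,
$$\sum_{t\le T}r_t=\sum_{t\le T}w_tX_t\le\frac{4\rho}\epsilon\sqrt{\Lambda T}+\frac{2\Lambda^2}{\epsilon^2}.$$

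Off the event, $\sum_tr_t\le mT^2$. Taking expectations and using (13) proves the regret bound. By (2), $\mathcal Q(T)\le m/\epsilon+\mathcal R(T)/(\epsilon T)$. The queue length bound follows from $z\le1+z^2$ with $z=\iota^2d\sqrt{K/T}/\epsilon$. ∎

### A.8 Proof of Theorem 5

*Instances.* Half of the servers are fast and half are slow. The base instance has the following arrival and service rates.

| Agents | Feature | Arrival rate | Fast server | Slow server | Home servers |
|---|---|---|---|---|---|
| Agent 1 | $(1,0)$ | $1/2-\epsilon$ | $1/2$ | $1/2-1/K$ | fast |
| $K/2-1$ heavy agents | $(0,1)$ | $2/3-\epsilon$ | $2/3$ | $1/3$ | fast |
| $K/2$ light agents | $(0,1)$ | $1/3-\epsilon$ | $2/3$ | $1/3$ | slow |

Let $\Delta=\frac18\sqrt{K/T}\le\epsilon/8$. For a fast server $j$, instance $j$ raises the rate of agent 1 at $j$ to $1/2+\Delta$.

The coordinates of $\theta_k$ are the logits of the service rates, so $\|\theta_k\|_2^2\le\log^2\frac53+\log^22<1$. Assigning every agent to a home server verifies Assumption 3.

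*Step 1: the best server is often missed.* We argue as in [2]. In the base instance, some fast server $j$ receives agent 1 in at most $2T/K$ rounds in expectation. Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$, the divergence from the base instance to instance $j$ over $T$ rounds is at most $1/8$. By Pinsker's inequality, the expected number of such rounds in instance $j$ is at most $2T/K+T/4\le T/2$. From now on we work in instance $j$.

*Step 2: agents are rarely away from home.* We may assume $\mathcal R(T)\le KT$, because $KT\ge K^{3/2}\sqrt T/\epsilon$. Then (2) gives $\mathbb EQ_n(T+1)\le2\sqrt{KT}\le2\epsilon T$. So for every $n$,
$$\sum_{t\le T}\mathbb E[\lambda_n+\epsilon-\mu_n(t)]\le3\epsilon T.\tag{14}$$

Call an agent *away* if it is empty or is not at a home server. Let $a_n$ be its expected number of rounds away. By (14), $a_1\le K(3\epsilon+\Delta)T\le4K\epsilon T$, and $a_n\le9\epsilon T$ for each heavy agent.

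In each round, the number of light agents at fast servers is at most the number of other agents that are away. So light agents spend at most $9K\epsilon T$ rounds at fast servers, in total and in expectation. For a light agent,
$$\lambda_n+\epsilon-\mu_n(t)=\tfrac13\big(\mathbf 1\{\text{empty}\}-\mathbf 1\{\text{at a fast server}\}\big).$$
Summing (14) over the light agents shows that they are empty in at most $13.5K\epsilon T$ rounds in total. Hence some light agent $n$ has $a_n\le45\epsilon T$. Fix this $n$.

*Step 3: queue $n$ is usually long.* Let $y=\lceil1/(4000\epsilon)\rceil\le1/(2000\epsilon)$ and $\phi(q)=((y-q)^+)^2$.

When $n$ is at home, its queue rises with probability $p=\frac23(\frac13-\epsilon)\ge\frac15$ and falls with probability $p+\epsilon$. The function $\phi$ is convex and nonincreasing, with second difference $2$ at $q<y$. Its expected increment is therefore at least $\frac25\mathbf 1\{Q_n(t)<y\}$. When $n$ is away, the increment is at least $-2y$.

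Since $\phi(Q_n(T+1))\le\phi(0)$, summing the increments gives
$$\mathbb E\,\#\{t\le T:n\text{ is at home and }Q_n(t)<y\}\le5ya_n\le0.1125\,T.$$

*Step 4: counting costly rounds.* Call a round *costly* if agent 1 is at a fast server other than $j$, and agent $n$ is at a slow server with $Q_n(t)\ge y$. By Steps 1–3, the expected number of costly rounds is at least
$$T\big(1-\tfrac12-4K\epsilon-45\epsilon-0.1125\big)\ge T/3.$$

In a costly round, exchanging the contents of server $j$ and the server of agent 1 gains $\Delta Q_1(t)$. Exchanging agents 1 and $n$ gains at least $y/3-Q_1(t)/K$. We use the first exchange if $Q_1(t)\ge Ky/6$, and the second otherwise. Since $\Delta K\le1$, both cases give $r_t\ge\Delta Ky/6$. Therefore
$$\mathcal R(T)\ge\frac T3\cdot\frac{\Delta Ky}6\ge\frac{K^{3/2}\sqrt T}{576000\,\epsilon}.\qquad∎$$
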